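# Bounding the Diameter of Generalized Fractional Matroid Matching Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Király, Makino, Takazawa and Tanigawa minimize a submodular function on a product of $n$ diamonds by optimizing over a polytope of generalized fractional matroid matchings in $\mathbb R^n$. We ask how many pivots can separate two vertices of this polytope. We show that its diameter is less than $26n^3$, regardless of the function values and the sizes of the diamonds. Each face is cut out by a chain, and the chain determines a graph. Our main result is that the face has diameter at most $3n(n-1)$ when this graph is bipartite. The proof is a pivoting procedure modelled on deferred acceptance.

It follows that the intersection of two polymatroids has diameter $O(n^2)$, and that a submodular flow polytope on a digraph with $p$ vertices and $q$ arcs has diameter $O(p^2+q)$. These last three bounds are tight up to constant factors. In particular, two polymatroids can force a quadratic diameter, although a single polymatroid has linear diameter. For non-bipartite faces a gap between $n^2$ and $n^3$ remains.

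## 1 Introduction

Let $V=\{1,\dots,n\}$. A **diamond** is a finite lattice of height two, and its elements of rank one are its **middle elements**. Let $\mathcal T$ be the product of diamonds $U_1,\dots,U_n$. Its members are called **transversals**, and the least and greatest ones are denoted by $T_{\rm bottom}$ and $T_{\rm top}$. For $T\in\mathcal T$, let $a(T)\in\{0,1,2\}^n$ list the ranks of the components of $T$. Throughout, $f:\mathcal T\to\mathbb R$ satisfies $f(T_{\rm bottom})=0$ and is **submodular**, that is, $f(T)+f(T')\ge f(T\vee T')+f(T\wedge T')$.

Fujishige, Király, Makino, Takazawa and Tanigawa [11] obtained the first polynomial-time algorithm for minimizing an integer-valued $f$. They worked with the polyhedra
$$P(f)=\{x\in\mathbb R^n: a(T)x\le f(T)\ \ \forall T\in\mathcal T\},$$
$$P^=(f)=\{x\in P(f): 2x(V)=f(T_{\rm top})\}.$$
We also consider $P^+(f)=P(f)\cap\mathbb R^n_+$. Polytopes of this last form include polymatroids, intersections of two polymatroids, and the fractional matroid matching polytopes of Vande Vate [17]; see also [13].

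The algorithm in [11] improves a dual solution, and so it says nothing about walking between primal vertices. In this paper we ask how long such a walk must be. The **diameter** of a polytope is the largest distance between two vertices in its graph. Is the diameter of $P^=(f)$ or $P^+(f)$ bounded by a polynomial in $n$ alone, and can it be more than linear?

Several special cases are understood. A polymatroid has diameter at most $2n$, by Topkis [16]. A fractional matroid matching polytope has its vertices in $\{0,\frac12,1\}^n$, so it has diameter at most $3n/2$, by Del Pia and Michini [7]. Linear bounds hold for transportation polytopes, by Brightwell, van den Heuvel and Stougie [4], and for network flow polytopes, by Borgwardt, De Loera and Finhold [3]. On the other hand, the permutahedron is of the form $P^=(f)$ and has diameter $\binom n2$. For general integer-valued $f$, half-integrality and the theorem of Kleinschmidt and Onn [14] give only the bound $O(n\max|f|)$, and the number of facets may be exponential.

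Our first theorem applies to every $f$.

**Theorem 1.** *Every nonempty face of $P^=(f)$ or $P^+(f)$, including the polytope itself, has diameter less than $26n^3$.*

To state the main result, consider a chain $\mathcal C:T_{\rm bottom}=T_0\prec T_1\prec\dots\prec T_k=T_{\rm top}$ and the face
$$F(\mathcal C)=\{x\in P(f): a(T_j)x=f(T_j)\ \text{ for } j=1,\dots,k\}.$$
Every nonempty face of $P^=(f)$ has this form. As in [11], let $Z_j$ be the multiset with characteristic vector $a(T_j)-a(T_{j-1})$. Each element of $V$ occurs exactly twice in $Z_1,\dots,Z_k$. Hence $V$ is the edge set of a graph $G(\mathcal C)$ with vertices $Z_1,\dots,Z_k$, possibly with loops and parallel edges.

**Theorem 2.** *If $G(\mathcal C)$ is bipartite and $F(\mathcal C)$ is nonempty, then the diameter of $F(\mathcal C)$ is at most*
$$\min\Big\{3n(n-1),\ \ 2\sum_{j=1}^k|Z_j|(|Z_j|-1)\Big\}.$$

The permutahedron shows that the first bound is tight up to a factor of six. The theorem also covers the following classical polytopes.

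**Corollary 3.** *The following bounds hold whenever the polytopes are nonempty.*

(a) *The intersection of two base polytopes in $\mathbb R^n$ has diameter at most $3n(n-1)$.*

(b) *The intersection of two polymatroids in $\mathbb R^n$ has diameter at most $3n(n+1)$.*

(c) *A submodular flow polytope on a digraph with $p$ vertices, $q$ arcs and finite capacities has diameter at most $2p^2+O(p+q)$.*

Permutahedra and cubes show that both $p^2$ and $q$ are needed in (c). In (b) one might expect a linear bound, since a walk may pass through the origin, as it does for one polymatroid. This expectation is false.

**Theorem 4.** *For every $n$ divisible by four, there are two integer polymatroids in $\mathbb R^n$ whose intersection has a vertex at distance at least $n^2/16$ from the origin. This intersection is $P^+(f)$ for a nondecreasing $f$ on diamonds with two middle elements.*

We do not determine the worst-case order of the diameter when $G(\mathcal C)$ has odd cycles. Our results place it between $n^2$ and $n^3$.

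The closest general result is due to Dadush and Hähnle [6], who bound the diameter of a polyhedron in terms of the width of its normal cones. Together with Lemma 12 below, their theorem gives $O(n^3\log n)$ for all our polytopes. We know of no better earlier bound in terms of $n$ alone, even for two polymatroids. Theorem 1 removes the logarithm by using the sharp spherical isoperimetric inequality in the volume-growth argument of Bonifas et al. [2].

Theorem 2 gains a further factor of $n$ by a different method. The pivot rule is complementary in the sense of Lemke [15], and its monotone progress imitates deferred acceptance [12]. Stable versions of the transportation problem and of matroid intersection were developed by Baïou and Balinski [1] and by Fleiner [9]. Faenza, He and Sethuraman [8] analysed Scarf's pivots for stable marriages, and rooted trees also guide the pivots in [3].

Section 2 describes the faces $F(\mathcal C)$. Section 3 proves Theorem 2 and Corollary 3. Theorems 1 and 4 are proved in Sections 4 and 5.

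## 2 Problem Setting

We write $x(X)=\sum_{e\in X}x_e$. For a submodular set function $g$ on $2^Z$ with $g(\emptyset)=0$, the **base polytope** is
$$B(g)=\{x\in\mathbb R^Z: x(X)\le g(X)\ \forall X\subseteq Z,\ x(Z)=g(Z)\}.$$
If $g$ is nondecreasing, its **polymatroid** is $\{x\ge0: x(X)\le g(X)\ \forall X\subseteq Z\}$. We call $g$ **strictly submodular** if the submodular inequality is strict for all incomparable sets.

Both $P^=(f)$ and $P^+(f)$ are bounded, because each coordinate is bounded above on $P(f)$. A transversal $T$ is **tight** at $x$ if $a(T)x=f(T)$. Since
$$a(T)+a(T')=a(T\vee T')+a(T\wedge T'),\tag{1}$$
the tight transversals at a point of $P(f)$ form a sublattice. The next statement is the usual uncrossing argument.

**Proposition 5.** *Let $x\in P(f)$, and let $T_0\prec\dots\prec T_k$ be a maximal chain of transversals tight at $x$. Then $a(T)$ lies in the span of $a(T_1),\dots,a(T_k)$ for every tight $T$.*

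*Proof.* Here $T_0=T_{\rm bottom}$, and $T_k$ is the greatest tight transversal. Take a minimal counterexample $T$ and the least $j$ with $T\preceq T_j$. Then $j\ge1$ and $T\wedge T_{j-1}\prec T$. By maximality of the chain, $T\vee T_{j-1}=T_j$. Now (1) puts $a(T)$ in the span, a contradiction. □

In particular, every nonempty face of $P^=(f)$ equals some $F(\mathcal C)$.

Suppose that $G(\mathcal C)$ has no loops. Then each $Z_j$ is a set, and the interval $[T_{j-1},T_j]$ is isomorphic to $2^{Z_j}$. Let $f_{Z_j}$ be the submodular set function corresponding to $f-f(T_{j-1})$ on this interval. The following is essentially [11, Lemma 19].

**Proposition 6.** *If $G(\mathcal C)$ has no loops, then $F(\mathcal C)=\{x: x|_{Z_j}\in B(f_{Z_j})\text{ for all }j\}$.*

*Proof.* The inclusion $\subseteq$ is immediate. Let $x$ belong to the right-hand side, and put $h(T)=f(T)-a(T)x$. Then $h$ is submodular, vanishes on $\mathcal C$, and is nonnegative on each interval $[T_{j-1},T_j]$. For any $T$,
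$$h(T\wedge T_j)-h(T\wedge T_{j-1})\ge h\big((T\wedge T_j)\vee T_{j-1}\big)-h(T_{j-1})\ge0 .$$
Summing over $j$ gives $h(T)\ge0$. □

**Example.** If each diamond has two middle elements, a transversal is a pair $(X_1,X_2)$ of subsets of $V$. Let $f(X_1,X_2)=g_1(X_1)+g_2(X_2)$, where $g_1,g_2$ are submodular and vanish on $\emptyset$. If they are nondecreasing, then $P^+(f)$ is the intersection of their polymatroids.

If $g_1(V)=g_2(V)$, then $P^=(f)=B(g_1)\cap B(g_2)=F(\mathcal C)$ for the chain $(\emptyset,\emptyset)\prec(V,\emptyset)\prec(V,V)$. Here $G(\mathcal C)$ consists of $n$ parallel edges. Taking $g_1(X)=g_2(X)=|X|(n-|X|)$ gives a permutahedron. □

## 3 Walks on Bipartite Faces

A **bipartite system** consists of two partitions $\mathcal Z_1,\mathcal Z_2$ of $V$ into nonempty **blocks**, together with a submodular function $f_Z$ on $2^Z$, with $f_Z(\emptyset)=0$, for each block $Z$. The blocks of $\mathcal Z_s$ are said to be on **side** $s$. Blocks on different sides are regarded as distinct even if they are equal as sets. The polytope of the system is
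$$Q=\{x\in\mathbb R^V: x|_Z\in B(f_Z)\text{ for every block }Z\}.$$
When $G(\mathcal C)$ is bipartite, its colour classes are two partitions of $V$. By Proposition 6, Theorem 2 therefore follows from the next statement.

**Theorem 7.** *If the polytope of a bipartite system is nonempty, then its diameter is at most $3n(n-1)$ and at most $2\sum_Z|Z|(|Z|-1)$.*

### 3.1 Proof idea

Consider two perfect matchings of a bipartite graph. Let the left vertices prefer the second matching and the right vertices prefer the first. Then both are stable in their union, and one can pass from the first to the second with every vertex moving in only one direction along its preference list.

We seek the same monotonicity for chains of tight sets. At a nondegenerate vertex of $Q$, these chains cut the blocks into the nodes of a tree. We give the nodes heights, and we prescribe for each element of $V$ an increasing route for the heights of its two end nodes. These routes fix the height of every node except one. We raise that node and pivot whenever it meets the node above it.

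Two things must be shown. A pivot must again leave a node that can be raised, and the procedure must not get stuck before the target.

### 3.2 Trees and pivots

For $Z$ on side 1, put $\sigma_Z=1$ and $g_Z=f_Z$. For $Z$ on side 2, put $\sigma_Z=-1$ and $g_Z(X)=f_Z(Z\setminus X)-f_Z(Z)$. Every $g_Z$ is submodular, and $Q$ is described by
$$\sigma_Zx(X)\le g_Z(X)\quad(\emptyset\ne X\subsetneq Z),\qquad \sigma_Zx(Z)=g_Z(Z),\tag{2}$$
where $Z$ ranges over all blocks. A set $X\subseteq Z$ is **tight** in $Z$ if $\sigma_Zx(X)=g_Z(X)$.

Regard the elements of $V$ as edges joining blocks. If this graph is disconnected, then $Q$ is a product, and the diameters of the factors add. So we assume that it is connected. With $b$ blocks, the equations in (2) then define an affine space of dimension $d=n-b+1$.

**Lemma 8.** *It suffices to prove Theorem 7 when every $g_Z$ is strictly submodular and each vertex satisfies exactly $d$ of the inequalities in (2) with equality.*

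*Proof.* For $\emptyset\ne X\subsetneq Z$, choose $\pi_Z(X)$ strictly between $|X||Z\setminus X|$ and $|X||Z\setminus X|+1$, so that all these numbers are linearly independent over $\mathbb Q$. Put $\pi_Z(\emptyset)=\pi_Z(Z)=0$. The function $|X||Z\setminus X|$ satisfies the submodular inequality with slack $2|X\setminus Y||Y\setminus X|$. Hence $\pi_Z$ is strictly submodular. Replacing $g_Z$ by $g_Z+\varepsilon\pi_Z$, with $\varepsilon>0$, gives a polytope $Q_\varepsilon\supseteq Q$.

Any $d+1$ inequality rows have a rational dependence modulo the equation rows. If all of them hold with equality at a point of $Q_\varepsilon$, this dependence gives an equation $\alpha+\varepsilon\gamma=0$ with $\gamma\ne0$. This excludes only finitely many $\varepsilon$. Choose $\varepsilon$ outside these values and so small that every basis infeasible for $Q$ is infeasible for $Q_\varepsilon$.

Map each vertex of $Q_\varepsilon$ to the vertex of $Q$ with the same basis. Adjacent vertices share $d-1$ basic inequalities, so their images are equal or adjacent. The map is onto, because a basis that is optimal for an objective over $Q_\varepsilon$ is optimal for it over $Q$. Hence the diameter of $Q$ is at most that of $Q_\varepsilon$. □

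We make these assumptions from now on. At a vertex $x$, strict submodularity forces the tight sets in a block $Z$ to form a chain $\emptyset=X_0\subset\dots\subset X_l=Z$. The differences $X_i\setminus X_{i-1}$ are the **nodes** of $x$ in $Z$. A node is **above** those with larger index in the same block.

Each element of $V$ joins a node on side 1 to a node on side 2. The resulting bipartite graph $\Gamma(x)$ has $n$ edges and $b+d=n+1$ nodes. The characteristic vectors of the nodes span $\mathbb R^V$, because $x$ is a vertex. Thus $\Gamma(x)$ is a tree.

Once a root of this tree is chosen, we say that each element **holds** its end farther from the root. Every node other than the root has exactly one holder.

Let $N$ be the root, and suppose that a node $N'$ lies immediately above it. The **pivot at $N$** releases the tight set consisting of $N'$ and the nodes above $N'$, and moves to the adjacent vertex $x'$. Exactly one new set is tight at $x'$. So the nodes of $x'$ arise by first merging $N$ with $N'$, and then splitting one node $M$ into an upper part $M^+$ and a lower part $M^-$. The node $M$ may lie in any block, and it may be $N\cup N'$.

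**Lemma 9.** *If $\Gamma(x')$ is rooted at $M^+$, then every element holds its end on the same side as before the pivot.*

*Proof.* By symmetry, let $N$ be on side 1, and put $w=x'-x$. Then $w(N)=-w(N')>0$, and $w$ sums to zero on every other node of $x$. Let $e_1,\dots,e_{2l}$ be the tree path from $N$ to $N'$. It follows that $w$ is a positive multiple of
$$\chi_{e_1}-\chi_{e_2}+\dots+\chi_{e_{2l-1}}-\chi_{e_{2l}}.$$
The elements with odd index hold nodes on side 2, and those with even index hold nodes on side 1. Consequently,
$$e\in Z\text{ and }\sigma_Zw_e<0\quad\Longrightarrow\quad e\text{ holds its node in }Z.\tag{3}$$

After the merge, every node has exactly one holder, and $w$ sums to zero on every node. Let $Z$ be the block of $M$. The new tight set consists of $M^+$ and the nodes above $M$, and it was not tight at $x$. Hence $\sigma_Zw(M^+)>0$, and so $\sigma_Zw(M^-)<0$. By (3), the holder of $M$ lies in $M^-$.

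Now direct each edge of $\Gamma(x')$ towards the side on which it held a node before the pivot. Then $M^+$ has in-degree zero and all other nodes have in-degree one. This is the orientation away from $M^+$. □

### 3.3 A pivoting procedure

Let $x^0$ and $x^*$ be the two vertices to be joined. Root $\Gamma(x^0)$ and $\Gamma(x^*)$ arbitrarily. Give the nodes of $x^0$ distinct **heights** in $(0,1)$, and the nodes of $x^*$ distinct heights in $(2,3)$, so that heights decrease down each block.

The **position** of an element $e$ is $\eta(e)=(\eta_1(e),\eta_2(e))$, where $\eta_s(e)$ is the height of its node on side $s$. Write $\eta^0(e)$ and $\eta^*(e)$ for the positions at $x^0$ and $x^*$.

The **track** of $e$ is a path in the plane from $\eta^0(e)$ to $\eta^*(e)$, made of alternately horizontal and vertical segments. On each segment one coordinate increases. The other coordinate is constant; its index is the **side** of the segment, and its value is the **level** of the segment. Suppose that $e$ holds a node on side $s^0$ at $x^0$ and on side $s^*$ at $x^*$.

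- If $s^0\ne s^*$, the track has two segments, with sides $s^0,s^*$.
- If $s^0=s^*$, the track has three segments, with sides $s^0,3-s^0,s^*$. The level of the middle segment is chosen in $(1,2)$, differently for different elements.

The first level of a track is the height of the node held by $e$ at $x^0$. The last level is the height of the node held by $e$ at $x^*$. Hence *all segments of all tracks have distinct levels*.

The procedure maintains a vertex $x$, a root $N$ of $\Gamma(x)$, heights for the nodes, and a **current segment** for each element. It preserves the following conditions.

(I1) Heights are nonincreasing down each block.

(I2) The position of each element lies on its current segment, and the element holds its node on the side of that segment.

By (I2), raising the root moves its elements forward along their current segments. Also,
$$\text{the height of a non-root node is the level of its holder's current segment.}\tag{4}$$
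In particular, the non-root nodes have distinct heights.

---

**Algorithm 1** A walk from $x^0$ to $x^*$

1. Start at $x^0$ with its root and heights. Make the first segment of each track current.
2. Raise the root $N$, possibly by zero, until its height equals that of the node immediately above it, or some element of $N$ is at the end of its current segment.
3. **(Pivot)** If $N$ has the height of the node immediately above it, pivot at $N$. The merged node keeps the common height, and $M^+$ and $M^-$ receive the height of $M$. Make $M^+$ the root and go to 2.
4. **(Turn)** Otherwise, if some $e\in N$ is at the end of its current segment and this is not its last segment, make its next segment current. Make the other end of $e$ the root and go to 2.
5. Otherwise stop.

---

Step 2 is well defined because the segments are bounded, and it preserves (I1) and (I2). A pivot changes no position, so it preserves (I1), and it preserves (I2) by Lemma 9. A turn changes the held end of $e$ only, in agreement with the side of its new segment.

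**Lemma 10.** *Algorithm 1 stops. The number of pivots is at most $3n(n-1)$ and at most $2\sum_Z|Z|(|Z|-1)$.*

**Lemma 11.** *When Algorithm 1 stops, $x=x^*$.*

Each pivot traverses an edge of $Q$. So Theorem 7, and with it Theorem 2, follows from these two lemmas.

### 3.4 Proofs of Lemmas 10 and 11

*Proof of Lemma 10.* We first check that when a node becomes the root, the node immediately above it, if there is one, is strictly higher. Initially all heights are distinct. After a pivot, the root has the height of the non-root node $M^-$ below it, and non-root nodes have distinct heights. After a turn, the height of the root is the level of the segment just left, which by (4) is the height of no other node.

Thus each pivot is preceded by a strictly positive rise of the root. At a pivot, choose any $e\in N$, and let $S$ be the current segment of the holder of $N'$. Charge the pivot to $(S,e)$. If $s$ is the side of $S$, then $\eta_s(e)$ has just reached the level of $S$ from below. Since $\eta_s(e)$ never decreases, no pair is charged twice.

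Suppose that $S$ belongs to the track of $e'$, and let $Z$ be the block containing $e'$ on the side of $S$. Then $e\in Z\setminus\{e'\}$, so $S$ is charged at most $|Z|-1$ times. Each track has at most three segments, and at most two on either side. This gives both bounds. There are at most $2n$ turns, so the procedure stops. □

*Proof of Lemma 11.* Consider the final state. Since positions lie on the tracks, $\eta\le\eta^*$. Call $e$ **finished** if $\eta(e)=\eta^*(e)$. The stopping rule implies that the root contains a finished element.

Take the subgraph of $\Gamma(x)$ formed by the finished elements. Let $\mathcal N$ and $K$ be the node set and edge set of its component containing the root. Every node in $\mathcal N$ meets $K$. We claim that, for $M\in\mathcal N$ on side $s$,
$$K\cap M=\{e\in M:\eta_s(e)=\eta^*_s(e)\}.\tag{5}$$

The inclusion $\subseteq$ is clear. Let $e$ belong to the right-hand side. If $e$ holds $M$, then it lies on the tree path from the root to $M$, so $e\in K$. Otherwise coordinate $s$ increases along the current segment of $e$ and has reached its final value. So $e$ is at the end of that segment. If there were a next segment, its level would be the height of $M$. For a non-root $M$ this contradicts (4) and the distinctness of levels. For the root, it would have caused a turn. Hence $e$ is finished, and (5) follows.

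Fix a block $Z$, on side $s$, and a height $h$. Let $W$ be the union of the nodes of $\mathcal N$ in $Z$ that have height $h$, and suppose that $W\neq\emptyset$. Put
$$X=W\cup\{e\in Z:\eta_s(e)>h\},\qquad Y=\{e\in Z:\eta^*_s(e)>h\}.$$
The set $Y$ is tight at $x^*$. Since no pivot applies, the only possible tie of heights within a block is between the root and the node immediately below it. As the root belongs to $\mathcal N$, the set $X$ is tight at $x$.

By (5) and $\eta\le\eta^*$, we have $X\setminus Y=K\cap W$. Therefore
$$\begin{aligned}
\sigma_Zx(K\cap W)&\ge g_Z(X)-g_Z(X\cap Y)\\
&\ge g_Z(X\cup Y)-g_Z(Y)\ \ge\ \sigma_Zx^*(K\cap W).
\end{aligned}\tag{6}$$

On each side, the sets $K\cap W$ partition $K$. Summing (6) over side 1 gives $x(K)\ge x^*(K)$, and summing over side 2 gives $x(K)\le x^*(K)$. Hence equality holds throughout every instance of (6).

In particular, $X\cap Y$ is tight at $x$. So $K\cap W=X\setminus(X\cap Y)$ is a union of nodes of $x$. Every node in $\mathcal N$ meets $K$, and is therefore contained in $K$. Since $\Gamma(x)$ is connected, $K=V$.

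Thus $\eta=\eta^*$. Each set tight at $x^*$ is an upper level set of $\eta^*_s$ in its block, so by (I1) it is tight at $x$. These sets determine the vertex $x^*$, and hence $x=x^*$. □

### 3.5 A proof of Corollary 3

Part (a) is Theorem 7 with one block on each side.

For (b), add a new element $0$. Extend a nondecreasing submodular function $g$ by setting $\hat g(X)=0$ whenever $0\in X$. Monotonicity of $g$ makes $\hat g$ submodular. Moreover, $B(\hat g)$ is the image of the polymatroid of $g$ under $x\mapsto(x,-x(V))$. Now apply (a) on $n+1$ elements.

For (c), the polytope is $\{x: l\le x\le u,\ \partial x\in B(g)\}$. Here $\partial x(v)$ is the net outflow at $v$, and $g$ is a submodular function on the vertex set that vanishes on the empty set and on the whole set.

Add a vertex $r$ and, for each old vertex $v$, an arc $rv$ carrying $\partial x(v)$. Flow is now conserved at every vertex other than $r$. While such a vertex has degree more than three, move two of its arc ends to a new vertex, and join the two vertices by a new arc whose flow restores conservation. The new flows are linear functions of $x$, so we can give them redundant finite capacities. The resulting digraph has $O(p+q)$ arcs.

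Take the arc ends as the ground set, with value $x_a$ at the tail of an arc $a$ and $-x_a$ at its head. Group the ends by arcs on side 1 and by vertices on side 2. The constraints on the blocks are as follows.

- An arc imposes the segment $\{(t,-t): l_a\le t\le u_a\}$.
- The vertex $r$ imposes $B(g)$.
- Any other vertex imposes $\{y: y(Z)=0,\ \|y\|_\infty\le L\}$, for a sufficiently large $L$.

All of these are base polytopes. The polytope of this bipartite system is affinely isomorphic to the given one. It has one block of size $p$ and $O(p+q)$ blocks of size at most three. The second bound of Theorem 7 proves (c). □

## 4 A Cubic Bound for All Faces

Lemma 9 relies on the signs along a tree path being determined by the sides. This fails in the presence of odd cycles, and we use the geometry of normal cones instead.

For a vertex $x$ of a polytope $Q\subseteq\mathbb R^n$, let $C_x$ be the cone of objectives maximized at $x$. We say that $Q$ is **$R$-round** if each $C_x$ contains a Euclidean ball of radius one whose centre has norm at most $R$. This is the width condition of [6], with width $1/R$.

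**Lemma 12.** *Every nonempty face of $P^=(f)$ or $P^+(f)$ is $4n^2$-round.*

**Lemma 13.** *For $n\ge2$, an $R$-round polytope in $\mathbb R^n$ has diameter at most $2\pi(n-1)R$.*

Theorem 1 follows because $8\pi<26$; the case $n=1$ is trivial.

*Proof of Lemma 12.* Let $x$ be a vertex. By Proposition 5, there is a nonsingular $n\times n$ matrix $B$ whose rows lie in $C_x$ and are of two kinds. They are the vectors $a(T_1),\dots,a(T_l)$ of a chain $T_1\prec\dots\prec T_l$ of tight transversals, and the vectors $-\chi_i$ $(i\in I)$ of some tight nonnegativity constraints. We show that every entry of $B^{-1}$ has absolute value at most two.

Let $D$ have rows $a(T_j)-a(T_{j-1})$, where $T_0=T_{\rm bottom}$. Its entries are nonnegative integers, and its column sums are at most two. The submatrix $D'$ on the columns $V\setminus I$ is nonsingular.

A row $y$ of $(D')^{-1}$ is orthogonal to all columns of $D'$ but one. These conditions have the form $y_i+y_j=0$ or $y_i=0$, and they define a line. The sign vector of $y$ also satisfies them, so $y=\lambda\operatorname{sgn}(y)$ with $\lambda>0$. The product of $y$ with the remaining column is one, so $1/\lambda$ is an integer. Thus all entries of $(D')^{-1}$ have absolute value at most one.

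Let $w$ be a column of $B^{-1}$, and let $w'$ be its restriction to $V\setminus I$. If $w$ corresponds to $T_j$, then $w|_I=0$ and $D'w'=\chi_j-\chi_{j+1}$, where $\chi_{l+1}=0$. If $w$ corresponds to $i\in I$, then $w|_I=-\chi_i$ and $D'w'$ is column $i$ of $D$. In both cases $\|D'w'\|_1\le2$. Hence $\|w\|_\infty\le2$ and $\|w\|_2\le2\sqrt n$.

Let $\zeta$ be $2\sqrt n$ times the sum of the rows of $B$. Then $\|\zeta\|_2\le4n^2$, and $\zeta w=2\sqrt n$ for every column $w$ of $B^{-1}$. If $\|z\|_2\le1$, then $(\zeta+z)B^{-1}\ge0$, and so $\zeta+z\in C_x$. □

*Proof of Lemma 13.* We may assume that there are at least two vertices, so that $R\ge1$. On the unit sphere, write $\operatorname{vol}$ for $(n-1)$-dimensional measure and $\operatorname{per}$ for the $(n-2)$-dimensional measure of the boundary. Let $S_x$ be the intersection of $C_x$ with the sphere.

Let $\zeta$ be the centre of the given ball in $C_x$. Apply the divergence theorem to the constant field $\zeta$ on the intersection of $C_x$ with the unit ball. On each flat side, the inward normal component of $\zeta$ is at least one. These sides have total area $\operatorname{per}(S_x)/(n-1)$. The outward flux through $S_x$ is at most $R\operatorname{vol}(S_x)$. Hence
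$$\operatorname{per}(S_x)\le(n-1)R\operatorname{vol}(S_x).\tag{7}$$

Let $v(r)$ be the volume of a cap of angular radius $r$. Its perimeter is $v'(r)$, a constant multiple of $\sin^{n-2}r$. By the spherical isoperimetric inequality of Lévy and Schmidt (see [5]), a finite union of spherical polyhedra with volume $v(r)$, where $0<r<\pi$, has perimeter at least $v'(r)$.

Fix a vertex $x$. Let $\Omega_j$ be the union of the sets $S_y$ over vertices $y$ within distance $j$ of $x$, and define $r_j$ by $v(r_j)=\operatorname{vol}(\Omega_j)$. Roundness gives $r_0\ge\arcsin(1/R)\ge1/R$.

Two normal cones share a facet exactly when their vertices are adjacent. So, up to measure zero, the boundary of $\Omega_j$ is covered by the boundaries of the sets $S_y$ with $y$ at distance $j+1$. If $r_j\le\pi/2$, then (7) gives
$$v'(r_j)\le\operatorname{per}(\Omega_j)\le(n-1)R\,\big(v(r_{j+1})-v(r_j)\big).$$

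Put $\delta=1/(2(n-1)R)$. For $r\in[r_j,r_j+\delta]$ we have
$$\frac{\sin r}{\sin r_j}\le\frac r{r_j}\le1+\frac1{2(n-1)},$$
and hence $v'(r)\le\sqrt e\,v'(r_j)<2v'(r_j)$. It follows that
$$v(r_j+\delta)-v(r_j)<2\delta\,v'(r_j)\le v(r_{j+1})-v(r_j).$$
Thus $r_{j+1}>r_j+\delta$ as long as $r_j\le\pi/2$.

Since $r_0\ge2\delta$, the set $\Omega_j$ covers more than half of the sphere for $j=\lfloor\pi/(2\delta)\rfloor$. Two such sets, grown from any two vertices, must contain a common $S_y$. The diameter is therefore at most $\pi/\delta=2\pi(n-1)R$. □

## 5 A Quadratic Lower Bound for Two Polymatroids

We now prove Theorem 4. Let $n=4k$, and divide $V$ into pairs $A_1,\dots,A_k,B_1,\dots,B_k$. Define two partitions, each with $3k$ blocks.

- $\mathcal Z_1$ consists of the pairs $B_j$ and the singletons of all the pairs $A_i$.
- $\mathcal Z_2$ consists of the pairs $A_i$ and the singletons of all the pairs $B_j$.

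Put $\kappa(Z)=24k$ for a singleton and $\kappa(Z)=36k$ for a pair. On families $\mathcal X\subseteq\mathcal Z_s$, the function $\sum_{Z\in\mathcal X}\kappa(Z)-|\mathcal X|^2$ is nondecreasing and submodular. Let $g_s(X)$ be its value on the family of blocks of $\mathcal Z_s$ that meet $X$. Then $g_s$ is also nondecreasing and submodular.

Let $Q$ be the intersection of the polymatroids of $g_1$ and $g_2$. By the example in Section 2, it has the form $P^+(f)$. In terms of the **slacks** $y_Z=\kappa(Z)-x(Z)$, it is described by
$$x\ge0,\qquad \sum_{Z\in\mathcal X}y_Z\ge|\mathcal X|^2\quad(\emptyset\ne\mathcal X\subseteq\mathcal Z_s,\ s=1,2).\tag{8}$$

Since $|\mathcal X|^2$ is strictly supermodular, the tight families on each side form a chain at every point of $Q$. Call a block **active** if it belongs to a tight family.

**Claim 14.** *At each vertex of $Q$, exactly $n$ inequalities in (8) are tight. On each side, the tight families are the nonempty initial segments of a linear order of the active blocks. If a pair is active, then exactly one of its singletons is active.*

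*Proof.* Every slack is at least one. If $Z$ belongs to a tight family $\mathcal X$, then $y_Z\le|\mathcal X|^2-(|\mathcal X|-1)^2<6k$. Thus a singleton always has $x$-value below $24k$, and above $18k$ when it is active. A pair always has $x$-value below $36k$, and above $30k$ when it is active.

For a pair $\{u,v\}$, arrange the following five conditions cyclically:
$$x_u=0,\qquad x_v=0,\qquad \{u\}\text{ active},\qquad \{u,v\}\text{ active},\qquad \{v\}\text{ active}.$$
The bounds above show that two nonconsecutive conditions cannot both hold. So at most two hold for each pair.

The number of tight inequalities is at most the number of zero coordinates plus the number of active blocks, and this is at most $4k=n$. At a vertex, equality must hold. Hence each chain grows by one block at a time, and every pair satisfies two consecutive conditions. □

Call $(i,j)\in\{1,\dots,k\}^2$ **locked** at a vertex if both of the following exist:

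- a tight family on side 2 that contains $A_i$ and no singleton of $B_j$;
- a tight family on side 1 that contains $B_j$ and no singleton of $A_i$.

We call such families **witnesses** for $(i,j)$.

**Claim 15.** *If $x$ and $x'$ are adjacent vertices, then at most one $(i,j)$ is locked at $x$ and not at $x'$.*

*Proof.* By Claim 14, exactly one inequality is tight at $x$ and not at $x'$. If $(i,j)$ ceases to be locked, this inequality belongs to a family $\mathcal X$ that is the only witness for $(i,j)$ on its side. By symmetry, let this be side 2.

The witness on side 1 shows that $B_j$ is active at $x$. Hence exactly one singleton of $B_j$ occurs in the order on side 2. The witnesses on side 2 are the initial segments that contain $A_i$ but not this singleton. As there is only one, $A_i$ is the last block of $\mathcal X$, and the singleton is the next block in the order. Thus $\mathcal X$ determines both $i$ and $j$. □

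*Proof of Theorem 4.* In each of $A_j$ and $B_j$, give the two elements the values $22k-2j+1$ and $14k$. On either side, the pairs then have slacks $1,3,\dots,2k-1$. Of the singletons, $k$ have slacks $2k+1,2k+3,\dots,4k-1$, and the other $k$ have slack $10k$.

For each $t\le3k$, the $t$ smallest slacks on a side sum to at least $t^2$, with equality for $t\le2k$. So the point lies in $Q$. These $4k$ equalities determine it, and hence it is a vertex.

The family of all pairs on each side is tight at this vertex, so all $k^2$ index pairs $(i,j)$ are locked. At the origin no block is active, so none is locked. By Claim 15, every walk between these two vertices has at least $k^2=n^2/16$ edges. □
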